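# The Auxiliary Variable in the Genie-Aided Bound on the Reliability Function Cannot Be Removed

Claude

*Autonomous unpublished manuscript*

## Abstract

Somekh-Baruch's upper bound on the reliability function of a discrete memoryless channel contains a maximization over an auxiliary variable $U$. Deleting it leaves a simpler function $E_{orth}$, which lies between that bound and the Csiszár–Körner lower bound. We show that $E_{orth}$ is not an upper bound, and we find the order of its worst failure.

For maximum likelihood (ML) decoding and every $\epsilon>0$, we construct large-alphabet channels on which the bound with $U$ is tight at every rate, up to an $\epsilon$ fraction of the zero-rate exponent. On these channels the reliability function stays at a constant fraction of its zero-rate value up to rates of order $\log|\mathcal X|$. In contrast, $E_{orth}$ falls to an $\epsilon$ fraction at rate $O_\epsilon(\log\log|\mathcal X|)$. The channel can be chosen to defeat any prescribed number of multi-letter extensions of $E_{orth}$ as well. Conversely, for ML decoding and zero-error capacity zero, this separation in rate is never more than exponential. Under mismatched decoding there is no such limit: $E_{orth}$ can vanish at an arbitrarily small rate while the mismatch capacity is arbitrarily large.

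## I. Introduction

The reliability function of a discrete memoryless channel (DMC) is the best exponential decay of the error probability at a given rate. It is known above the critical rate and, when the zero-error capacity is zero, at rate $0^+$ [2], [3]. In between, general channels are handled through bounds.

The upper bound of Somekh-Baruch [1] uses an auxiliary receiver, whose output $Z$ confines the transmitted codeword to a list. The error probability is then estimated from a pair of codewords in the list. Because the list may look different in different coordinates, the bound includes a maximization over a time-sharing variable $U$. In the earlier bound of Bondaschi and Dalai [7], a concave envelope plays the same role.

This maximization makes the bound hard to evaluate. The natural way to improve the bound is to delete it, treating the two codeword letters as conditionally independent given $Z$. The resulting function $E_{orth}$ appears in [1] as an approximation, for use when the upper and lower bounds are close. It lies between those bounds, and its position relative to the reliability function is left open.

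We show that this improvement is impossible, even up to constant factors in rate and exponent. On suitable channels with ML decoding, the bound of [1] is nearly exact at all rates, while $E_{orth}$ becomes negligible at a rate logarithmic in the correct one. A converse shows that no worse order is possible for ML decoding when the zero-error capacity is zero. For mismatched decoding, $E_{orth}$ already fails with four inputs.

Section II fixes the notation, and Section III reviews earlier work. Section IV states the results. Section V proves the main theorem, and Section VI concludes. The remaining proofs are in the appendix.

## II. Statement of the Problem

Let $W$ be a DMC from $\mathcal X$ to $\mathcal Y$. The decoder maximizes an additive metric $q(x,y)$ and breaks ties uniformly. The reliability function $E^q(R,W)$ is the supremum of $\liminf_n-\frac1n\log P_e$ over sequences of length-$n$ codes with at least $e^{nR}$ words, where $P_e$ is the average error probability. We omit the superscript for the ML metric $q=\log W$.

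The capacity, mismatch capacity and zero-error capacity are denoted by $C(W)$, $C_q(W)$ and $C_0(W)$. Logarithms are natural, $h_2$ is the binary entropy, $d_H$ is the Hamming distance, $[k]=\{1,\dots,k\}$ and $|t|_+=\max\{t,0\}$. The Bhattacharyya distance is
$$d(x,x')=-\log\sum_y\sqrt{W(y|x)W(y|x')}.$$

Let $X\sim P$, and let $Z$ and $U$ have arbitrary finite alphabets. Let $\widetilde X$ be a conditionally independent copy of $X$ given $(U,Z)$. Call a kernel $P_{Y|XZ\widetilde X}$ *admissible* if $\mathbb E\,q(\widetilde X,Y)\ge\mathbb E\,q(X,Y)$. With the auxiliary receiver optimized, the bound of [1] is
$$\overline E^q(R,W)=\sup_P\inf_{W_{Z|XY}}\inf_{\substack{P_{Z|X}:\\ I(X;Z)\le R}}\sup_{P_{U|XZ}}\inf_{\text{admissible}}\Big[D(P_{YZ|X}\|W\times W_{Z|XY}|P)+I(\widetilde X;Y|X,Z)\Big].\tag{1}$$
If $U$ is constant, the best choice is $W_{Z|XY}=P_{Z|XY}$, and (1) becomes
$$E^q_{orth}(R,W)=\sup_P\inf_{\substack{P_{Z|X}:\\ I(X;Z)\le R}}\inf_{\text{admissible}}\Big[D(P_{Y|X}\|W|P)+I(\widetilde X;Y|X,Z)\Big].\tag{2}$$
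Its $j$-letter extension is $E^q_{orth,j}(R,W)=\frac1jE^q_{orth}(jR,W^j)$, with the metric extended additively.

The problem is to determine how far $E^q(R,W)$ can lie above these functions.

## III. Earlier Bounds and Related Results

By [1, Theorem 1], $E^q(R,W)\le\overline E^q(R',W)$ for $R'<R$ whenever the channel and metric are *balanced* in the sense of [8]. This covers ML decoding with $C_0(W)=0$. It also covers every strictly positive channel with a finite metric. By [1, Corollary 3],
$$E^q_{CK}(R,W)\le E^q_{orth}(R,W)\le\overline E^q(R,W),\tag{3}$$
where $E^q_{CK}$ is the Csiszár–Körner lower bound [4].

We use the following classical facts about ML decoding [2]–[4]. Let $E_0(\rho)$ be Gallager's function maximized over $P$.

- The random coding exponent $E_r(R)=\max_{0\le\rho\le1}[E_0(\rho)-\rho R]$ is at most $E_{CK}(R,W)$.
- The sphere-packing exponent $E_{sp}(R)=\sup_{\rho\ge0}[E_0(\rho)-\rho R]$ is at least $E(R,W)$ at each of its continuity points.
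- If $C_0(W)=0$, then
$$E(0^+,W)=\max_P\sum_{x,x'}P(x)P(x')d(x,x').\tag{4}$$

The ancestor of (2) is Blahut's expression [5],
$$E_{Bl}(R,W)=\sup_P\inf_{P_{Z|X}:\,I(X;Z)\le R}\mathbb E\,d(X,\widetilde X),\tag{5}$$
again with $U$ constant. Blahut proposed it as a bound for nonnegative-definite channels. Dalai [6] observed that the proof requires pairwise reversibility. Bondaschi and Dalai [7] repaired the proof and extended it to general channels by inserting a concave envelope. We know of no earlier example in which (2) or (5) falls below the reliability function.

Our ML construction borrows from zero-error information theory. Alon and Orlitsky [9] used Ramsey colourings to separate one use of a channel from repeated use. Alon and Lubetzky [10] showed that finitely many graph powers do not approximate the Shannon capacity. Those results control independent sets, and hence lower bounds on achievable rates. To make $E_{orth}$ small, one must also supply a cheap auxiliary receiver for *every* input distribution.

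We obtain such receivers from a new colouring lemma. Its combination of a lexicographic structure with sparse random recolouring follows an idea of Alon, Bucić and Sudakov [11]. Their graphs have small homogeneous sets inside every moderately large set. We need almost homogeneous sets of large relative measure.

## IV. Main Results

### A. The Main Theorem

**Theorem 1.** *Let $0<\epsilon<1$ and let $m\ge1$ be an integer. There are constants $c$ and $k$, depending only on $(\epsilon,m)$, with the following property. For every integer $b\ge4/\epsilon$, put $r=b\log2$. There exist $L>0$ and a DMC $W$ with $ke^{kr}$ inputs and $C_0(W)=0$ such that, under ML decoding, $|E(0^+,W)-L|\le\epsilon L$ and*
$$E(R,W)\ge L\Big(1-\frac Rr-\epsilon\Big)\qquad\text{for all }R>0,\tag{6}$$
$$\overline E(R,W)\le L\Big(\Big|1-\frac Rr\Big|_++\epsilon\Big)\qquad\text{for all }R>0,\tag{7}$$
$$E_{orth,j}(R,W)\le\epsilon L\qquad\text{for all }R\ge c\log r\text{ and }j\le m.\tag{8}$$

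By (6) and (7), no valid upper bound improves on $\overline E$ by more than $2\epsilon L$ at any rate on this channel. For large $r$, the reliability function at rate $r/2$ is at least $(\frac12-\epsilon)L$, while (8) already applies at rate $c\log r$. Hence there are no constants $A$ and $j$ for which $E(R,W)\le A\,E_{orth,j}(R/A,W)$ holds for all rates and all channels with $C_0(W)=0$.

**Proof outline.** An input letter is a position label $t\in[k]$ together with a binary string $v$. Each pair of strings is assigned a small set of labels. Letters $(t,v)$ and $(t,w)$ are far apart if the $t$-th segments of the strings differ and $t$ is not in the set assigned to $\{v,w\}$.

A code that repeats $v$ under all $k$ labels loses little distance to these exceptions. However, for any single label and any distribution of strings, a receiver with very few outputs can make almost every pair exceptional. The function $E_{orth}$ assumes that this can be done in all positions at once, which is false.

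### B. The Separation Is at Most Exponential

**Theorem 2.** *Let $W$ be a DMC with $C_0(W)=0$, used with ML decoding. For all $R_0>0$ and $0<\eta\le1$,*
$$E(R,W)\le8E_{orth}(R_0,W)+\eta E(0^+,W)\qquad\text{whenever }R\ge5e^{2R_0}\log\frac8\eta.\tag{9}$$

The proof is in Appendix B. No alphabet size enters (9).

To compare the two theorems, suppose that $E_{orth}(R_0,W)\le E(0^+,W)/40$. Theorem 2 with $\eta=1/20$ gives $E(R,W)\le E(0^+,W)/4$ for $R\ge26e^{2R_0}$. Theorem 1 with $\epsilon=1/50$, $m=1$ and $R_0=c\log r$ gives channels that satisfy the same hypothesis and have $E(R,W)>E(0^+,W)/4$ at $R=\frac12e^{R_0/c}$. The worst-case dilation of the rate is therefore $e^{\Theta(R_0)}$.

### C. A Comparison with Earlier Bounds

The proof of (8) also gives $E_{Bl}(R,W)\le\epsilon L$ for $R\ge c\log r$. Our channels are pairwise reversible, so the concave envelope of [7] is necessary even for that class. This does not contradict Blahut's statement for nonnegative-definite channels.

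By (3), the $j$-letter Csiszár–Körner exponents with $j\le m$ also satisfy (8).

The classical upper bounds err in the other direction. Each output of our channel is reachable from at most two inputs, so $E_{sp}$ is infinite below $\log(|\mathcal X|/2)\ge kr$. The straight-line bound of [2] is therefore at least $(1-1/k)E(0^+,W)$ throughout $0<R\le r$, and the construction has $1/k\le\epsilon$. It misses almost all of the decay that $\overline E$ captures.

### D. An Example with Mismatch: Parallel BSCs

Let $W$ consist of $J\ge2$ parallel binary symmetric channels (BSCs), each with crossover probability $p\in(0,\frac12)$. Thus $\mathcal X=\mathcal Y=\{0,1\}^J$ and $C(W)=J(\log2-h_2(p))$. For $\Lambda>1$, consider the metric
$$q(x,y)=-\sum_{t=1}^J\Lambda^t\,\mathbf 1\{x_t\ne y_t\}.$$
This pair is balanced. It is a variant of Lapidoth's parallel-channel example [13].

**Theorem 3.** *For this pair, $E^q(R,W)>0$ for $R<C(W)$, and $\overline E^q(R,W)=0$ for $R\ge C(W)$. In particular, $C_q(W)=C(W)$. For every $\epsilon>0$ and $m\ge1$, if $\Lambda$ is sufficiently large in terms of $(J,p,\epsilon,m)$, then*
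$$E^q_{orth,j}(R,W)=0\qquad\text{for all }R\ge\frac{C(W)}J+\epsilon\text{ and }j\le m.\tag{10}$$

The proof is in Appendix C. The case $J=2$ is a counterexample with four inputs. Taking $p$ close to $\frac12$ and then $J$ large makes $C(W)/J$ arbitrarily small and $C_q(W)$ arbitrarily large. So the rate at which $E^q_{orth}$ vanishes gives no alphabet-independent bound on the mismatch capacity.

## V. Proof of Theorem 1

The construction rests on the following lemma, proved in Appendix A.

**Lemma 1.** *Let $m,\kappa\ge1$ be integers and let $0<\delta<1$. There is $c_1=c_1(m,\kappa,\delta)$ such that, for every $\ell\ge2$, the unordered pairs of distinct strings in $\{0,1\}^\ell$ have a colouring $\chi$ with $\kappa$ colours and the following property.*

*For every colour $s$ and every random vector $V=(V_1,\dots,V_m)$ of such strings, there is a random variable $Z$, jointly distributed with $V$ and taking at most $\ell^{c_1}$ values, such that*
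$$\Pr\big[\exists i:\ V_i\ne\widetilde V_i\text{ and }\chi(V_i,\widetilde V_i)\ne s\big]\le\delta,\tag{11}$$
*where $\widetilde V$ is a conditionally independent copy of $V$ given $Z$.*

**The channel.** Put $\delta=\epsilon/4$, $k=\lceil m/\delta\rceil$ and $\ell=kb$. Let $\mathcal A=\{0,1\}^b$, so that $\log|\mathcal A|=r$. Write a string $v\in\{0,1\}^\ell$ as $(v^{(1)},\dots,v^{(k)})\in\mathcal A^k$. Apply Lemma 1, taking the colours to be the $m$-element subsets of $[k]$. Set
$$\mathcal X=[k]\times\{0,1\}^\ell,\qquad N=|\mathcal X|=ke^{kr},\qquad L=\frac{\log N}{\delta}.$$
Define a symmetric function $g:\mathcal X^2\to\{0,1\}$ by
$$g\big((t,v),(t',w)\big)=1\iff t=t',\quad v^{(t)}\ne w^{(t)},\quad t\notin\chi(v,w).$$

The outputs are the subsets of $\mathcal X$ of size one or two. For $x'\ne x$, let
$$W(\{x,x'\}|x)=\frac1Ne^{-Lg(x,x')},$$
and give the remaining probability to $\{x\}$. Distinct inputs $x,x'$ share exactly one output, and they give it the same probability. Hence $C_0(W)=0$ and
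$$d(x,x')=Lg(x,x')+\delta L\qquad(x\ne x').\tag{12}$$
By (4), $E(0^+,W)\le(1+\delta)L$. The matching lower estimate will follow from (6).

**Proof of (6).** Since $\log2/r=1/b\le\delta$, the claim is trivial for $R\ge r-\log2$. Assume that $R<r-\log2$.

Given a large $n$, put $n'=k\lfloor n/k\rfloor$ and
$$\Delta=n'-\frac{nR+n'\log2}{r}.$$
At most $2^{n'}e^{r\Delta}$ words of $\mathcal A^{n'}$ lie at Hamming distance less than $\Delta$ from a given word. The greedy algorithm therefore produces a code in $\mathcal A^{n'}$ with $\lceil e^{nR}\rceil$ words and minimum distance at least $\Delta$.

Cut each word into blocks of $k$ symbols. Replace each block $v\in\mathcal A^k$ by the channel inputs
$$(1,v),(2,v),\dots,(k,v).$$
Pad to length $n$ with a fixed letter. Since $|\chi(v,w)|=m$, any two blocks satisfy
$$\sum_{t=1}^kg\big((t,v),(t,w)\big)\ge d_H(v,w)-m,$$
where $d_H$ is taken over $\mathcal A$. By (12), any two codewords are at Bhattacharyya distance at least $L(\Delta-mn/k)$. The union bound gives
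$$P_e\le\exp\{nR-L(\Delta-mn/k)\}.$$
Using $m/k\le\delta$ and $R\le\log N=\delta L$, we conclude that
$$E(R,W)\ge L\Big(1-\frac{R+\log2}r-\frac mk\Big)-R\ge L\Big(1-\frac Rr-3\delta\Big).$$

**An admissible kernel.** Given any law of $(X,Z,\widetilde X)$, put $Y=\{X,\widetilde X\}$ if $X\ne\widetilde X$. Otherwise draw $Y$ from $W(\cdot|X)$. Then $W(Y|\widetilde X)=W(Y|X)$ almost surely, so this kernel is admissible. By the chain rule and (12),
$$D(P_{Y|XZ}\|W|P_{XZ})+I(\widetilde X;Y|X,Z)=D(P_{Y|XZ\widetilde X}\|W|P_{XZ\widetilde X})=\mathbb E\,d(X,\widetilde X).\tag{13}$$
The left side is the objective of (1) when $W_{Z|XY}=P_{Z|X}$. By convexity, it is also at least the objective of (2). For $W^j$, applying the kernel independently to each letter gives the same statements with $\sum_{i\le j}\mathbb E\,d(X_i,\widetilde X_i)$ on the right.

**Proof of (7).** Fix $P$ and put $\rho=\min\{1,R/r\}$. On input $X=(t,v)$, let $Z=v^{(t)}$ with probability $\rho$, and let $Z$ be an erasure otherwise. Then $I(X;Z)\le\rho r\le R$. Take $W_{Z|XY}=P_{Z|X}$.

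For every choice of $U$, the pairs $(X,Z)$ and $(\widetilde X,Z)$ have the same law. So if $Z$ is not erased, $X=(t,v)$ and $\widetilde X=(t',w)$ satisfy $v^{(t)}=Z=w^{(t')}$. This forces $g(X,\widetilde X)=0$. Hence
$$\mathbb E\,d(X,\widetilde X)\le L(1-\rho)+\delta L$$
for every $U$, and (13) gives (7).

**Proof of (8).** Fix $j\le m$ and a distribution of $X=((T_1,V_1),\dots,(T_j,V_j))$. For each value of $(T_1,\dots,T_j)$, choose a colour $s$, that is, an $m$-subset of $[k]$, containing all these labels. Apply Lemma 1 to $s$ and the conditional law of $(V_1,\dots,V_j)$, adding constant coordinates if $j<m$. Call the resulting variable $Z'$, and put $Z=(T_1,\dots,T_j,Z')$. Then
$$I(X;Z)\le m\log k+c_1\log(kb)\le c\log r$$
for a constant $c=c(\epsilon,m)$. So $Z$ is feasible at rate $jR$ whenever $R\ge c\log r$.

The copy $\widetilde X$ has the same labels as $X$. If $g(X_i,\widetilde X_i)=1$, then $V_i\ne\widetilde V_i$ and $T_i\notin\chi(V_i,\widetilde V_i)$, so $\chi(V_i,\widetilde V_i)\ne s$. By (11), this has probability at most $\delta$. Therefore
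$$\frac1j\sum_{i=1}^j\mathbb E\,d(X_i,\widetilde X_i)\le2\delta L\le\epsilon L.$$
The input distribution was arbitrary, so (13) gives (8). ∎

## VI. Concluding Remarks

The maximization over $U$ in the genie-aided bound is essential. With it, the bound is nearly exact at all rates on the channels of Theorem 1, and it gives the exact mismatch capacity in Theorem 3. Without it, the rate scale can be wrong by an exponential under ML decoding and by an arbitrary amount under mismatch. No fixed multi-letter extension repairs this.

These are worst-case statements, and they do not show that $\overline E$ is tight on a general channel. The ML examples have very large alphabets, and we do not know the smallest alphabet on which $E_{orth}$ fails for ML decoding. We have also not determined the best constant in the exponent of the dilation $e^{\Theta(R_0)}$.

## Appendix

### A. Proof of Lemma 1

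Write $v|_n$ for the prefix of $v$ of length $n$. Constants implied by $O(1)$ depend only on $(m,\kappa,\delta)$. Put
$$\omega=\lceil4/\delta\rceil,\qquad\beta=\binom\omega2,\qquad p=\frac{\delta}{8m\kappa\ell},$$
$$K=2+\Big\lceil64m^3\beta^2(\kappa+2m)\,\ell^2\,\delta^{-2}p^{-2m\beta}\Big\rceil.$$
Then $\omega\le K\le\ell^{O(1)}$.

For each $n\in[\ell]$, give every unordered pair of distinct strings of length $n$ an independent *mark* $\xi\in\{0,1,\dots,\kappa\}$. Each nonzero value has probability $p$. For distinct $v,w\in\{0,1\}^\ell$, let $\chi(v,w)$ be the mark $\xi(v|_n,w|_n)$ at the largest $n$ for which the prefixes differ and the mark is nonzero. If there is no such $n$, let $\chi(v,w)=1$.

**Step 1: choosing the marks.** A *frame* consists of:

- a colour $s$;
- a nonempty set $\mathcal I\subseteq[m]$ and lengths $\ell_i\in[\ell]$ for $i\in\mathcal I$;
- vectors $u^1,\dots,u^K\in(\{0,1\}^\ell)^m$ such that, for each $i\in\mathcal I$, the $K$ prefixes $u^a_i|_{\ell_i}$ are distinct.

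In a frame, call a pair $\{a,a'\}\subset[K]$ *linked* if
$$\xi(u_i^a|_{\ell_i},u_i^{a'}|_{\ell_i})=s\qquad\text{for all }i\in\mathcal I.$$
Call it *spoiled* if
$$\xi(u_i^a|_n,u_i^{a'}|_n)\notin\{0,s\}\qquad\text{for some }i\in\mathcal I\text{ and }n>\ell_i.$$
A linked pair that is not spoiled has $\chi(u_i^a,u_i^{a'})=s$ for all $i\in\mathcal I$.

For an $\omega$-subset $T\subseteq[K]$, let $\sigma(T)$ be the fraction of its pairs that are spoiled. Put
$$f(T)=\mathbf 1\{\text{all pairs in }T\text{ are linked}\}\Big(\frac\delta4-\sigma(T)\Big),$$
and let $F$ be the average of $f(T)$ over all $T$. We claim that some choice of marks makes $F>0$ in every frame.

Fix a frame. The event that all pairs in $T$ are linked prescribes the value $s$ for at most $m\beta$ marks, so it has probability at least $p^{m\beta}$. Given this event, each mark either is prescribed to equal $s$ or keeps its original law. A given pair is therefore spoiled with conditional probability at most $m\ell\kappa p=\delta/8$. It follows that
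$$\mathbb EF\ge\frac\delta8\,p^{m\beta}.$$

The variable $F$ depends on at most $m\ell\binom K2$ marks. For $i\in\mathcal I$ and $n\ge\ell_i$, the prefix $u_i^a|_n$ determines $a$. Hence each mark affects at most $m$ pairs $\{a,a'\}$. Each pair lies in a fraction $\beta/\binom K2$ of the sets $T$, and $f$ takes values in an interval of length one. So changing one mark changes $F$ by at most $m\beta/\binom K2$.

McDiarmid's inequality [14] states that a function of independent variables with bounded differences $\gamma_i$ lies at least $t$ below its mean with probability at most $\exp(-2t^2/\sum_i\gamma_i^2)$. It gives
$$\Pr[F\le0]\le\exp\Big(-\frac{\delta^2p^{2m\beta}K(K-1)}{64m^3\ell\beta^2}\Big)<e^{-(\kappa+2m)\ell K}.$$
The number of frames is at most $\kappa(\ell+1)^m2^{m\ell K}\le e^{(\kappa+2m)\ell K}$. The union bound proves the claim. Fix such marks from now on.

**Step 2: extracting one component.** Call two vectors $u,u'$ *compatible* if, for every $i$, either $u_i=u_i'$ or $\chi(u_i,u_i')=s$. Put
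$$\tau=\frac1{2mK\ell^m},\qquad\lambda_0=\frac12\Big(\frac\tau{2\ell}\Big)^m,\qquad\lambda=\tau^m\lambda_0\ge\ell^{-O(1)}.$$
We claim that for every distribution $\mu$ on $(\{0,1\}^\ell)^m$ there is a distribution $\nu$ with $\lambda\nu\le\mu$ pointwise, such that two independent samples from $\nu$ are compatible with probability at least $1-\delta/2$.

As long as some nonconstant coordinate takes a value with probability greater than $\tau$, condition on that value. This happens at most $m$ times, so the resulting distribution $\mu'$ satisfies $\tau^m\mu'\le\mu$. Let $\mathcal I$ be its set of nonconstant coordinates. If $\mathcal I$ is empty, take $\nu=\mu'$.

Otherwise, for each $i\in\mathcal I$, every value of coordinate $i$ has $\mu'$-probability at most $\tau$. Call a prefix an *$i$-stop* if coordinate $i$ begins with it with probability at most $\tau$, and no shorter prefix of it has this property. Every string begins with exactly one $i$-stop. At each length, fewer than $1/\tau$ prefixes have probability greater than $\tau$. Every $i$-stop extends one of these by a single bit, so there are at most $2\ell/\tau$ $i$-stops.

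A *cell* is the event obtained by specifying an $i$-stop for each $i\in\mathcal I$. The cells partition the space, and there are at most $(2\ell/\tau)^m$ of them. Those of probability at least $\lambda_0$ therefore carry total probability at least $1/2$. Group these by the lengths $(\ell_i)_{i\in\mathcal I}$ of their stops. Some group has total probability at least $1/(2\ell^m)=mK\tau$.

The cells that share a stop in some coordinate with a given cell have total probability at most $m\tau$. We can thus choose greedily, within this group, cells $A_1,\dots,A_K$ whose $i$-stops are distinct for each $i\in\mathcal I$.

Draw $u^a\sim\mu'(\cdot|A_a)$ independently for $a\in[K]$. Every outcome is a frame, so $F>0$ for every outcome. Moreover, whether a pair is linked depends only on the cells. Averaging over the $u^a$, we find a set $T$ in which all pairs are linked and $\mathbb E\,\sigma(T)<\delta/4$. Define
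$$\nu=\frac1\omega\sum_{a\in T}\mu'(\cdot|A_a).$$
Each cell has probability at least $\lambda_0$, so $\lambda_0\nu\le\mu'$ and hence $\lambda\nu\le\mu$.

Two independent samples from $\nu$ fall in the same cell with probability $1/\omega\le\delta/4$. Otherwise they are distributed as $(u^a,u^{a'})$ for a uniformly chosen pair $a\ne a'$ in $T$. That pair is linked, and it is spoiled with probability less than $\delta/4$. The samples agree outside $\mathcal I$. This proves the claim.

**Step 3: decomposing the distribution.** Let $\mu_0$ be the law of $V$. Apply Step 2 repeatedly to write
$$\mu_{z-1}=\lambda\nu_z+(1-\lambda)\mu_z,\qquad z=1,\dots,z_0,\qquad z_0=\big\lceil\lambda^{-1}\log(2/\delta)\big\rceil.$$
This expresses $\mu_0$ as a mixture of $\nu_1,\dots,\nu_{z_0}$ and $\mu_{z_0}$. The last component has weight $(1-\lambda)^{z_0}\le\delta/2$.

Let $Z$ be the index of the component. It takes at most $z_0+1\le\ell^{O(1)}$ values. The vectors $V$ and $\widetilde V$ fail to be compatible with probability at most $\delta/2+\delta/2$, which is (11). ∎

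### B. Proof of Theorem 2

Put $A=E_{orth}(R_0,W)$, and let $R$ satisfy the condition in (9). In particular, $R>2R_0$.

**Case 1: $A\le R_0$.** By (3), $E_r(R_0)\le A$. Hence $E_0(1)\le A+R_0<R$. For each input distribution, Gallager's function is concave in $\rho$ and vanishes at $\rho=0$. So $E_0(\rho)\le\rho E_0(1)$ for $\rho\ge1$. Thus $E_{sp}=E_r$ in a neighbourhood of $R$, and
$$E(R,W)\le E_r(R)\le E_r(R_0)\le A.$$

**Case 2: $A>R_0$.** Join two inputs by an edge if $d(x,x')>4A$. Put $K=\lceil4e^{2R_0}\rceil\le5e^{2R_0}$. We first show that this graph has no clique of size $K$.

Consider any law that is feasible in (2) at rate $R_0$ and has a finite objective. Since $I(\widetilde X;X|Z)=0$,
$$I(\widetilde X;Y|X,Z)=I(\widetilde X;X,Y,Z)-I(\widetilde X;Z)\ge I(\widetilde X;Y|X)-R_0.$$
Admissibility and the log-sum inequality give
$$D(P_{Y|X}\|W|P)+I(\widetilde X;Y|X)=\mathbb E\log\frac{P(Y|X,\widetilde X)}{W(Y|X)}\ge\mathbb E\log\frac{P(Y|X,\widetilde X)}{\sqrt{W(Y|X)W(Y|\widetilde X)}}\ge\mathbb E\,d(X,\widetilde X).$$
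So the objective is at least $\mathbb E\,d(X,\widetilde X)-R_0$.

Suppose that $P$ is uniform on a $K$-clique. Since $I(X;\widetilde X)\le R_0$, Fano's inequality gives
$$\Pr[X\ne\widetilde X]\ge1-\frac{R_0+\log2}{\log K}\ge\frac12.$$
The objective is then at least $2A-R_0>A$ for every feasible law. This contradicts the definition of $A$.

We now apply the neighbourhood argument that is standard for Ramsey upper bounds; see [12] for the set-colouring version. Put $\theta=\eta/8$. Take a code with at least $e^{nR}$ words and average error probability $P_e$. Let $S$ be the set of messages with error probability at most $2P_e$, so that $|S|\ge e^{nR}/2$.

Suppose there are a message $a\in S$ and a position $i$ such that at least $\theta|S|$ messages in $S$ have an $i$-th letter adjacent to that of $a$. Replace $S$ by the set of those messages, and repeat while this is possible.

Each replacement lowers the clique number of the set of letters occurring in position $i$, and raises it in no position. These $n$ clique numbers always lie between $1$ and $K-1$. So there are at most $(K-2)n$ replacements. As $R\ge K\log(1/\theta)$, the final set satisfies $|S|\ge\frac12\theta^{-2n}\ge2$.

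Fix $a$ in the final set. By averaging, some other $a'\in S$ has a letter adjacent to that of $a$ in at most $\theta n|S|/(|S|-1)\le2\theta n$ positions. Their codewords $\mathbf x,\mathbf x'$ are at Bhattacharyya distance
$$\Delta\le n(4A+2\theta d_{\max}),\qquad d_{\max}=\max_{x,x'}d(x,x').$$
Adding the error probabilities of the two messages and using the Cauchy–Schwarz inequality,
$$4P_e\ge\sum_{\mathbf y}\min\{W^n(\mathbf y|\mathbf x),W^n(\mathbf y|\mathbf x')\}\ge\tfrac12e^{-2\Delta}.$$
Hence $E(R,W)\le8A+4\theta d_{\max}$. Taking $P$ uniform on two farthest inputs in (4) gives $d_{\max}\le2E(0^+,W)$, and (9) follows. ∎

### C. Proof of Theorem 3

As in [13], use the product of $J$ codes, one for each BSC. The decoder then separates into $J$ minimum-distance decoders, whatever the value of $\Lambda$. Thus $E^q(R,W)$ is at least the reliability function of one BSC at rate $R/J$, which is positive for $R<C(W)$.

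For $R\ge C(W)$, take $Z=Y$ and $P_{Y|X}=W$ in (1). For every $U$, the pairs $(\widetilde X,Y)$ and $(X,Y)$ have the same law. The kernel is therefore admissible, and the objective is zero.

It remains to prove (10). Put $N=2^{Jm}$. Choose $\theta\in(0,\frac12)$ with $2h_2(\theta)+\theta\log N\le\epsilon$, and set $\gamma=\theta^2p^m/N$. We show that $\Lambda\ge1+m/\gamma$ suffices.

Fix $j\le m$ and an input distribution $P$ for $W^j$. Regard the input as $J$ rows $X_1,\dots,X_J\in\{0,1\}^j$, and likewise the output. The metric is then $-\sum_t\Lambda^td_H(X_t,Y_t)$.

Let $Y$ have conditional law $W^j(\cdot|X)$. We will construct $Z$ from $(X,Y)$, and then draw $\widetilde X$ from $P_{X|Z}$, independently of $(X,Y)$ given $Z$. Both terms in (2) then vanish. Only the rate constraint and admissibility need to be checked.

Let $\mathcal H=\{x:P(x)\ge\theta/N\}$, so that $\Pr[X\notin\mathcal H]\le\theta$. Let $B$ equal $X$ if $X\notin\mathcal H$, and a blank symbol otherwise. Then $H(B)\le h_2(\theta)+\theta\log N$. If $|\mathcal H|=1$, the choice $Z=B$ gives $\widetilde X=X$ and $I(X;Z)\le\epsilon$, as required.

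Otherwise, let $t$ be the largest index of a row that is not constant on $\mathcal H$. Let $a\ne a'$ be two values that this row takes on $\mathcal H$. Define $Z$ as follows, using disjoint alphabets in the three cases.

1. If $X\notin\mathcal H$, put $Z=X$.
2. If $X\in\mathcal H$ and $(X_t,Y_t)\in\{(a,a'),(a',a)\}$, put $Z=*$ with probability $\theta$.
3. In all remaining cases, put $Z=Y_t$.

The variable $Z$ is a function of $Y_t$, $B$ and $\mathbf 1\{Z=*\}$. Hence
$$I(X;Z)\le I(X;Y_t)+H(B)+h_2(\theta)\le\frac{jC(W)}J+\epsilon.$$

For admissibility, consider $G_i=\mathbb E[d_H(X_i,Y_i)-d_H(\widetilde X_i,Y_i)]$. For $i>t$ we have $\widetilde X_i=X_i$, so $G_i=0$. For $i<t$ we have $G_i\ge-m$.

Case 1 contributes nothing to $G_t$, because there $\widetilde X=X$. Case 3 also contributes nothing, because $Z$ determines $Y_t$, and $X,\widetilde X$ have the same law given $Z$. For case 2, put
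$$\alpha=\Pr[Z=*,X_t=a],\qquad\alpha'=\Pr[Z=*,X_t=a'].$$
Both are at least $\gamma$. Given $Z=*$, the row $\widetilde X_t$ equals either $X_t$ or $Y_t$, and it equals $Y_t$ with probability $2\alpha\alpha'/(\alpha+\alpha')^2$. Therefore
$$G_t\ge\frac{2\alpha\alpha'}{\alpha+\alpha'}\ge\gamma.$$
Combining the rows,
$$\mathbb E\,q(\widetilde X,Y)-\mathbb E\,q(X,Y)=\sum_i\Lambda^iG_i\ge\Lambda^t\Big(\gamma-\frac m{\Lambda-1}\Big)\ge0.$$
The distribution $P$ was arbitrary, so (10) follows. ∎
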